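# The König–Tuy Minimax Theorem: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the general minimax theorem of Tuy (2012), which contains König's theorem (1992). Its hypotheses are connectedness of certain intersections of level sets and one of three combinations of compactness and semi-continuity. One minimal counterexample serves for all three. We also give a single argument for all variants of Tuy's theorem for functions on the product of a compact space and a real interval. Finally, an example shows that the variant of the general theorem with separate lower semi-continuity fails if the real line is replaced by an arbitrary Hausdorff space. This answers a question of Tuy.

*2020 Mathematics Subject Classification.* 49J35, 54D05.

*Key words.* Topological minimax theorems, connectedness, König's theorem, separate and joint semi-continuity.

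## 1. Introduction

Consider two nonempty topological spaces $C,D$ and a function $F:C\times D\to\mathbb R$. We are concerned with the equality

$$\min_{x\in C}\sup_{y\in D}F(x,y)=\sup_{y\in D}\inf_{x\in C}F(x,y),\tag{1}$$

where attainment of the minimum is part of the assertion.

Sion's theorem [13] obtains (1) from convexity of level sets, together with compactness and semi-continuity. Wu [18] discovered that connectedness can take over the role of convexity, and Tuy [15] developed this idea far enough to recover Sion's theorem. König [7], [8] replaced the arcs used by these authors with arbitrary connected sets. A second line of work, due to Borenshtein and Shul'man [1], Saint Raymond [12], Ricceri [9], [10] and Tuy [16], treats the case where $D$ is a real interval. In [17] Tuy brought the two lines together in a general theorem.

Our purpose is to prove that theorem directly. The basic device is the classical one: two disjoint closed sets in $C$ force a splitting of a connected set in $D$. It goes back to [18], [15], and is used by Joó [3], Stachó [14], König [7] and Kindler [4], and in the elementary proofs of Sion's theorem by Komiya [6] and Kindler [5]. The simplification lies in applying it just once, to a counterexample chosen minimally over all levels at the same time. No two-set theorem, restricted minimax problem or real-variable minimax theorem is then needed.

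Section 2 states the theorem and recalls how it was obtained. Section 3 gives the proof. In Section 4 we also shorten the proof of the real-variable theorem of [17], although the general theorem no longer depends on it. Section 5 answers the question left open in [17]. The proofs use only elementary general topology.

## 2. The theorem of König and Tuy

We write lsc and usc for lower and upper semi-continuous, and count the empty set as connected. Put

$$\eta:=\sup_{y\in D}\inf_{x\in C}F(x,y).$$

For $\alpha\in\mathbb R$ and $H\subset D$ let

$$C_\alpha(H):=\{x\in C\mid F(x,y)\le\alpha\ \ \forall y\in H\},\qquad G_\alpha:=\{(x,y)\in C\times D\mid F(x,y)\le\alpha\}.$$

In particular $C_\alpha(\emptyset)=C$. We abbreviate $C_\alpha(\{y\})$ to $C_\alpha(y)$.

**Theorem 2.1.** (Tuy [17, Theorem 5.7]) *Suppose there is a real number $\alpha^*>\eta$ such that, for all $\alpha\in(\eta,\alpha^*)$:*

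- (H) *$C_\alpha(H)$ is connected whenever $H\subset D$ is finite and nonempty;*
- (K) *$D^K:=\{y\in D\mid F(x,y)>\alpha\ \ \forall x\in K\}$ is connected whenever $K\subset C$.*

*Then* (1) *holds in each of the following cases:*

- (A) *$F$ is lsc in $x$ and usc in $y$, and $C_{\alpha^*}(M)$ is compact for some finite $M\subset D$;*
- (B) *$F$ is lsc on $C\times D$, and $C$ is compact;*
- (C) *$D$ is a subspace of $\mathbb R$, $F$ is lsc in each variable separately, and $C$ is compact.*

In [17] the sets $C,D$ are closed subsets of Hausdorff spaces. We shall not need this.

For (A) and (B), the derivation in [17] relies on König's theorem, which is quoted without proof. Case (C) is deduced from [17, Theorem 5.1], stated below as Theorem 4.1.

The customary proof of results of this kind has two stages, as in [6] and [17, Theorem 5.4]. One first proves that two sets $C_\alpha(a),C_\alpha(b)$ must meet. One then argues by induction, replacing $C$ with an intersection of level sets. At that point the hypotheses have to be checked again, and the value $\eta$ of the restricted problem has to be controlled. The proof below keeps $C$ and $\eta$ fixed.

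## 3. Proof of the general theorem

We begin with two known observations. The first is the usual compactness reduction.

**Lemma 3.1.** *Let $F$ be lsc in $x$, and let $C_{\alpha^*}(M)$ be compact for some $\alpha^*>\eta$ and some finite, possibly empty, $M\subset D$. If $C_\alpha(H)\ne\emptyset$ for all $\alpha\in(\eta,\alpha^*)$ and all finite $H\subset D$, then* (1) *holds.*

*Proof.* Those of the sets $C_\alpha(H)$ with $H\supset M$ form a downward directed family of nonempty closed subsets of $C_{\alpha^*}(M)$. They have a common point $\bar x$, and $\sup_yF(\bar x,y)\le\eta$. On the other hand, $\sup_yF(x,y)\ge\eta$ for every $x$. ■

The second is of a kind used by Saint Raymond [12] and Ricceri [11, Remark 2.1]. Its argument also occurs inside the proof of [17, Theorem 5.1].

**Lemma 3.2.** *Let $D$ be a real interval and $F$ be lsc in each variable. If $\{y\in D\mid F(x,y)>\alpha\}$ is connected for every $x\in C$, then $G_\alpha$ is closed.*

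*Proof.* Let $F(x,y)>\alpha$. Then $F(x,\cdot)>\alpha$ on a segment $[p,q]\subset D$ that is a neighborhood of $y$ in $D$. The set $W=\{x'\mid F(x',p)>\alpha,\ F(x',q)>\alpha\}$ is open and contains $x$. By the connectedness assumption, $F>\alpha$ on $W\times[p,q]$. ■

*Proof of Theorem 2.1.* Suppose (1) fails. By Lemma 3.1, $C_\alpha(H)=\emptyset$ for some $\alpha\in(\eta,\alpha^*)$ and some finite $H\subset D$. Among **all such pairs** $(\alpha,H)$ take one with $|H|$ least. Since $\alpha>\eta$, we have $|H|\ge2$. Pick distinct $a,b\in H$ and put

$$E=H\setminus\{a,b\},\qquad S(y)=C_\alpha(E\cup\{y\})\quad(y\in D).$$

The sets $S(y)$ are closed, they are connected by (H), and $S(a)\cap S(b)=\emptyset$. Minimality, applied to $E\cup\{y\}$ and any level in $(\eta,\alpha)$, shows that

$$\text{every }S(y)\text{ contains a point }x\text{ with }F(x,y)<\alpha.\tag{2}$$

The set $T=\{y\in D\mid S(y)\subset S(a)\cup S(b)\}$ is connected, since it equals $D^K$ for $K=C_\alpha(E)\setminus(S(a)\cup S(b))$. For $y\in T$, the nonempty connected set $S(y)$ lies in one of the disjoint closed sets $S(a),S(b)$ and misses the other. Hence $T$ is the disjoint union of the two sets

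$$T_c=\{y\in T\mid F(x,y)\le\alpha\text{ for some }x\in S(c)\},\qquad c=a,b.\tag{3}$$

Neither is empty, because $c\in T_c$.

In case (A), by (2) we may write $F(x,y)<\alpha$ in (3) without changing $T_c$. So both sets are open in $T$.

In cases (B) and (C) the set $G_\alpha$ is closed. For (C) this is Lemma 3.2, whose connectedness assumptions are (K) with $K=\emptyset$ and $K=\{x\}$. Now $T_c$ is the projection of $G_\alpha\cap(S(c)\times T)$ to $T$, and projection along the compact factor $S(c)$ is a closed map. So both sets are closed in $T$.

Either conclusion contradicts the connectedness of $T$. ■

The same proof gives the version with arcs, in which no topology on $D$ is used.

**Corollary 3.3.** (Tuy [17, Theorem 5.4]) *Let $C$ be compact, $F$ be lsc in $x$, and $\alpha^*>\eta$. For each $\alpha\in(\eta,\alpha^*)$ assume* (H), *and assume that any $a,b\in D$ admit a map $u:[0,1]\to D$ with $u(0)=a$, $u(1)=b$, such that the functions $F(x,u(\cdot))$, $x\in C$, are all usc or all lsc, and*

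$$C_\alpha(u(t))\subset C_\alpha(u(p))\cup C_\alpha(u(q))\qquad(0\le p\le t\le q\le1).\tag{4}$$

*Then* (1) *holds.*

*Proof.* Argue as above up to (2), and take $u$ for the resulting $\alpha,a,b$. By (4), $S(u(t))\subset S(a)\cup S(b)$ for all $t$, and each set $\{t\mid F(x,u(t))>\alpha\}$ is an interval. The rest of the proof therefore applies with $[0,1]$, $S(u(t))$ and $F(x,u(t))$ in place of $T$, $S(y)$ and $F(x,y)$. ■

**Remark 3.4.** The interval of levels can be replaced throughout by any nonempty set $\Lambda\subset(\eta,\alpha^*)$ with $\inf\Lambda=\eta$. Indeed, (2) only requires a member of $\Lambda$ below $\alpha$. This gives König's theorem in the form stated in [17, Theorem 4.1].

## 4. Functions of a real variable

When $D$ is an interval, no assumption on intersections of the sets $C_\alpha(y)$ is required.

**Theorem 4.1.** (Tuy [17, Theorem 5.1]) *Let $C$ be compact, $D$ be a real interval, $F$ be lsc in $x$, and $\alpha^*>\eta$. Suppose that for each $\alpha\in(\eta,\alpha^*)$ all the sets $\{y\in D\mid F(x,y)>\alpha\}$, $x\in C$, are connected, and that one of the following holds:*

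- (a) *all the sets $C_\alpha(y)$ are connected, and the functions $F(x,\cdot)$ are all usc or all lsc;*
- (b) *on every segment $\Delta\subset D$ there is a set-valued map $\varphi$ with closed graph and nonempty connected values $\varphi(y)\subset C_\alpha(y)$;*
- (c) *$F$ is continuous in $y$, and every local minimizer of each $F(\cdot,y)$ is a global minimizer.*

*Then* (1) *holds.*

The proof in [17] uses four separate arguments to intersect two level sets, followed by a further step to pass to a whole segment. We work with the whole segment at once and split a subset of the product into a left and a right part, an idea close to Ricceri's alternative principle [9]. The projections of the two parts can be disjoint, closed or open, and each variant of the theorem supplies two of these three properties.

*Proof.* Every finite subset of $D$ lies in a segment. By Lemma 3.1 it is thus enough to rule out $C_\alpha(\Delta)=\emptyset$ for $\alpha\in(\eta,\alpha^*)$ and $\Delta=[p,q]\subset D$. Suppose this set is empty. Then each interval $J(x)=\{z\in\Delta\mid F(x,z)>\alpha\}$ is nonempty.

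Let $S=\{(x,y)\in C\times\Delta\mid x\in\varphi(y)\}$ in case (b), and $S=G_\alpha\cap(C\times\Delta)$ otherwise. All sections $S_y=\{x\mid(x,y)\in S\}$, $y\in\Delta$, are nonempty. For $(x,y)\in S$ the interval $J(x)$ misses $y$. So $S$ is the disjoint union of

$$L=\{(x,y)\in S\mid z<y\text{ for some }z\in J(x)\},$$
$$R=\{(x,y)\in S\mid z>y\text{ for some }z\in J(x)\}.$$

Both are open in $S$, since $F$ is lsc in $x$. Hence both are also closed in $S$.

Their projections $P_L,P_R$ cover $\Delta$, with $p\notin P_L$ and $q\notin P_R$. Thus $P_R$ is a nonempty proper subset of $\Delta$ and cannot be both open and closed. Consequently, any two of the following three properties give a contradiction.

*The projections are disjoint* in cases (a) and (b), because the sections $S_y$ are connected.

*The projections are closed* in cases (b), (c) and the lsc case of (a). Indeed, $S$ is closed, by assumption or by Lemma 3.2, and $C$ is compact.

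*The projections are open* in case (c) and the usc case of (a). By symmetry, consider $y\in P_R$. It suffices to find $x\in R_y$ with $F(x,y)<\alpha$, for upper semi-continuity then gives $(x,y')\in R$ for all $y'\in\Delta$ near $y$. In case (a) such an $x$ exists because $R_y=C_\alpha(y)$ and $\alpha>\eta$. In case (c) let $x$ minimize $F(\cdot,y)$ on the compact set $R_y$. Since $F(\cdot,y)>\alpha$ outside $L_y\cup R_y$, the point $x$ is a minimizer on the open set $C\setminus L_y$. It is therefore a global minimizer, and $F(x,y)\le\eta<\alpha$.

In every case two of the three properties hold. ■

**Remark 4.2.** The use of connected sections is the standard argument that semi-continuous multifunctions with connected values preserve connectedness; see Hiriart-Urruty [2]. The link in (c) between local minimizers and openness appears in Ricceri [10, Proposition 1].

**Remark 4.3.** In (a) the type of semi-continuity is the same for all $x$, as it is in the proof in [17]. It cannot be allowed to depend on $x$. Take $C=\{0,1\}$ discrete and $D=[0,1]$, and let $F(0,\cdot)$ and $F(1,\cdot)$ be the characteristic functions of $(0,1]$ and $\{0\}$. The first is lsc and the second is usc. The other assumptions hold with $\alpha^*=1$, but the two sides of (1) are $1$ and $0$.

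## 5. Separate lower semi-continuity

In the proof of Theorem 2.1 the assumption $D\subset\mathbb R$ serves only to make $G_\alpha$ closed. Tuy asks, after Theorem 5.7 of [17], whether it can be dropped from (C). Equivalently, he asks whether separate lower semi-continuity suffices in König's theorem. The answer is negative; we know of no earlier counterexample.

**Theorem 5.1.** *There exist a compact metrizable space $C$, a Hausdorff space $D$ and a function $F:C\times D\to\{0,1\}$, lsc in each variable, such that* (H) *and* (K) *hold for all $\alpha\in(0,1)$, while*

$$\sup_{y\in D}\inf_{x\in C}F(x,y)=0,\qquad \inf_{x\in C}\sup_{y\in D}F(x,y)=1.$$

*Proof.* Let $C=[0,1]^{\{0,1,2,\dots\}}$ be the Hilbert cube. Put $V_0=\mathbb R$ and $V_{n+1}=V_n\times V_n\times\mathbb R$, identifying $v\in V_n$ with $(v,0,0)$. Let $D=\bigcup_nV_n$, and call a subset closed when its intersection with each Euclidean space $V_n$ is closed. The coordinate functions are continuous and separate points, so $D$ is Hausdorff.

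Write $n(y)$ for the least $n$ with $y\in V_n$. Since $D$ has the cardinality of the continuum, we can fix an injection $\iota:D\to[0,1]$. Define sets $Z(y)\subset C$ by recursion on $n(y)$. If $n(y)\ge1$ and $y=(v,w,s)\in V_{n(y)}$ has $s\ne0$, put

$$Z(y)=\{x\in Z(w/s)\mid x_{n(y)}=\iota(y)\}.$$

For all other $y$ put $Z(y)=\{x\in C\mid x_{n(y)}=\iota(y)\}$. By induction, $Z(y)$ is obtained by prescribing one value for each of some of the coordinates $x_0,\dots,x_{n(y)}$. It is therefore nonempty, closed and convex.

Set $F(x,y)=0$ if $x\in Z(y)$, and $F(x,y)=1$ otherwise. Then $\eta=0$, $F$ is lsc in $x$, and $C_\alpha(y)=Z(y)$ for $0<\alpha<1$. Convexity gives (H).

For fixed $x$, the set $\{y\mid x\in Z(y)\}$ contains at most one point for each value of $n(y)$, because $\iota$ is injective. It meets every $V_n$ in a finite set and so is closed. Thus $F$ is lsc in $y$.

To check (K), note that $D^K=\{y\mid Z(y)\cap K=\emptyset\}$. Given $a,b\in D^K$, choose $n$ with $a,b\in V_n$. The continuous path

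$$u(t)=\big((1-t)a+tb,\ t(1-t)a,\ t(1-t)\big)\in V_{n+1},\qquad0\le t\le1,$$

joins $a$ to $b$. For $0<t<1$ we have $n(u(t))=n+1$ and $Z(u(t))\subset Z(a)$. So the path stays in $D^K$, which is therefore connected.

Finally, distinct points of $V_0$ have disjoint sets $Z(y)$. Hence $\sup_yF(x,y)=1$ for every $x\in C$. ■
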